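# A SHORT CONVERGENCE PROOF FOR THE BISECTION-NEWTON METHOD FOR SECOND-ORDER CONE LINEAR COMPLEMENTARITY PROBLEMS WITH THE GUS PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang proposed a bisection-Newton method for the linear complementarity problem over a single second-order cone, for matrices $M$ with the globally uniquely solvable (GUS) property. Their central theorem states that, apart from two trivially solvable cases, the Newton system is nonsingular at the solution. Its proof depends on the structure theory of GUS matrices due to Yang and Yuan. We prove the same theorem directly from the definition of the GUS property. The main observation is that a null vector of the Newton system yields a line tangent to the cone, and a nearby secant line yields two solutions of one problem. The global convergence of the bisection iteration and the perturbation theorem of Zhang and Yang are then derived under their original assumptions, again without quoting the structure theory.

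2010 *Mathematics Subject Classification.* Primary 90C33, 65K05.

*Key words and phrases.* Second-order cone, linear complementarity problem, GUS property, Newton's method, bisection.

## 1. Introduction

Let $n\ge 2$ and let
$$\mathcal K^n:=\{[x_1,\mathbf x_2^\top]^\top\in\mathbb R\times\mathbb R^{n-1}\mid \|\mathbf x_2\|_2\le x_1\}$$
be the second-order cone. Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the second-order cone linear complementarity problem (SOCLCP) asks for a vector $\mathbf x$ with
$$\mathbf x\in\mathcal K^n,\quad \mathbf q+M\mathbf x\in\mathcal K^n,\quad \mathbf x^\top(\mathbf q+M\mathbf x)=0. \tag{1.1}$$
Its solution set is written $SOL(M,\mathcal K^n,\mathbf q)$. The matrix $M$ has the *globally uniquely solvable (GUS) property* if this set is a single point for every $\mathbf q$.

Over the nonnegative orthant, the matrices with this property are the P-matrices [1]. Gowda, Sznajder and Tao [2] studied it over symmetric cones, and Yang and Yuan [4] characterized it over $\mathcal K^n$ in linear-algebraic terms. They use the following reformulation. The cases $\mathbf q\in\mathcal K^n$ and $\mathbf q\in -M\mathcal K^n$ are trivial. For every other $\mathbf q$, problem (1.1) amounts to solving
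$$F(\mathbf x,s,\mathbf q):=\begin{bmatrix}(M-sJ_n)\mathbf x+\mathbf q\\ -\frac12\mathbf x^\top J_n\mathbf x\end{bmatrix}=\mathbf 0,\qquad x_1>0,\quad s>0, \tag{1.2}$$
where $J_n=\mathrm{diag}\{1,-I_{n-1}\}$.

On the computational side, Zhang and Yang [5] solve (1.2) by bisection in $s$, followed by Newton's method in $(\mathbf x,s)$. Later developments include a matrix splitting method [6] and a Krylov subspace method [7]. The central result of [5] is its Theorem 4.3: *if $M$ has the GUS property and $\mathbf q\notin -M\mathcal K^n\cup\mathcal K^n$, then $D_{(\mathbf x,s)}F$ is nonsingular at the solution of (1.2).* This gives local quadratic convergence, and a special case of it is the core of the perturbation theorem [5, Theorem 3.1]. The difficulty is that $M$ may be nonsymmetric and indefinite. Moreover, unique solvability of a smooth equation does not in general force a nonsingular derivative, as $t^3=q$ shows.

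The proof in [5], which is the only earlier one known to us, takes four results from [4]:

- the spectral description of GUS matrices [5, Theorem 2.2];
- the strict nesting of the cones $(M-sJ_n)\mathcal K^n$ [5, Theorem 2.5];
- a formula for their normal cones [5, Lemma 4.1];
- one half of a strict sign rule for $\mathbf a^\top(M-sJ_n)^{-1}\mathbf a$ on the boundary of $\mathcal K^n$ [5, Lemma 4.2].

In this paper we prove the theorem without quoting any of them. Besides elementary facts about $\mathcal K^n$, the proof uses one short lemma and the fact that two shifts of a matrix commute. Nesting, normal cones, the sign rule and the existence of a positive eigenvalue play no part in it. The order of the theory can then be reversed: both the bisection rule and the sign rule follow from nonsingularity. The statements we prove are due to [4, 5]; our contribution is the secant argument in Theorem 3.2 and the shorter route that it opens.

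Section 2 fixes notation and collects the facts about the cone. Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats the bisection method and the perturbation theorem. Section 5 contains closing remarks.

## 2. Notation and preliminary results

We keep the notation of [5]. The range and kernel of a matrix $A$ are $\mathcal R(A)$ and $Ker(A)$, and the boundary and interior of a set $\mathcal C$ are $bd(\mathcal C)$ and $int(\mathcal C)$. We write $\mathbf e_1=[1,0,\dots,0]^\top$ and
$$M_s:=M-sJ_n .$$
Note that $J_n^2=I_n$ and that $J_n$ maps each of $\mathcal K^n$, $bd(\mathcal K^n)$ and $int(\mathcal K^n)$ onto itself. Also, $\mathbf y^\top J_n\mathbf y\ge0$ exactly when $\mathbf y$ or $-\mathbf y$ lies in $\mathcal K^n$. The next lemma is standard.

**Lemma 2.1.** *The cone $\mathcal K^n$ has the following properties.*

*(i) For nonzero $\mathbf y,\mathbf z\in\mathcal K^n$ we have $\mathbf y^\top\mathbf z\ge0$, with equality if and only if $\mathbf y\in bd(\mathcal K^n)$ and $\mathbf z=sJ_n\mathbf y$ for some $s>0$.*

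*(ii) If $\mathbf 0\ne\mathbf x\in bd(\mathcal K^n)$ and $\mathbf x^\top J_n\mathbf a=0$, then $\mathbf a$ is a multiple of $\mathbf x$ or $\mathbf a^\top J_n\mathbf a<0$.*

*(iii) If neither $\mathbf w$ nor $-\mathbf w$ lies in $int(\mathcal K^n)$, then $\mathbf w$ is a difference of two points of $bd(\mathcal K^n)$.*

*Proof.* Part (i) follows from $\mathbf y^\top\mathbf z\ge y_1z_1-\|\mathbf y_2\|_2\|\mathbf z_2\|_2\ge0$ and the equality case of the Cauchy–Schwarz inequality. For (ii), if $\mathbf a\neq\mathbf 0$ and $\mathbf a^\top J_n\mathbf a\ge0$, apply (i) to $\mathbf x$ and whichever of $\pm J_n\mathbf a$ lies in $\mathcal K^n$. For (iii), we may assume $\mathbf w\ne\mathbf 0$. Then $r:=\|\mathbf w_2\|_2$ is positive, $r\ge|w_1|$, and
$$\mathbf w=\frac{r+w_1}{2}\begin{bmatrix}1\\ \mathbf w_2/r\end{bmatrix}-\frac{r-w_1}{2}\begin{bmatrix}1\\ -\mathbf w_2/r\end{bmatrix}.\qquad\square$$

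If $\mathbf y\in bd(\mathcal K^n)$, $s\ge0$ and $\mathbf q=-M_s\mathbf y$, then $\mathbf q+M\mathbf y=sJ_n\mathbf y$ lies in $\mathcal K^n$ and is orthogonal to $\mathbf y$. Thus
$$\mathbf y\in SOL(M,\mathcal K^n,-M_s\mathbf y)\quad\text{for all }\mathbf y\in bd(\mathcal K^n),\ s\ge0. \tag{2.1}$$
Now let $M$ have the GUS property. Then (2.1) gives
$$\mathbf y,\mathbf z\in bd(\mathcal K^n),\quad s,t\ge0,\quad M_s\mathbf y=M_t\mathbf z\quad\Longrightarrow\quad\mathbf y=\mathbf z. \tag{2.2}$$

We call $(\mathbf x,s)$ a *solution pair* for $\mathbf q$ if it satisfies (1.2), that is, if $\mathbf 0\ne\mathbf x\in bd(\mathcal K^n)$, $s>0$ and $M_s\mathbf x=-\mathbf q$. By (2.1) and Lemma 2.1(i), a solution pair exists exactly when the solution $\mathbf x$ of (1.1) has $\mathbf x\ne\mathbf 0$ and $\mathbf q+M\mathbf x\ne\mathbf 0$. Since that solution is unique, this happens exactly when $\mathbf q\notin -M\mathcal K^n\cup\mathcal K^n$. The pair is then unique as well.

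## 3. The Newton method

One lemma is needed, for the values of $s$ at which $M_s$ is singular. Its content is implicit in [4], and we claim no novelty for it. The first step of its proof imitates the classical argument for P-matrices [1]. The second moves along the kernel to the boundary of the cone, as in [5, Section 3.3].

**Lemma 3.1.** *Let $M$ have the GUS property, let $s>0$, and suppose that $M_s$ is singular. Then*

*(i) every nonzero $\mathbf w\in Ker(M_s)$ lies in $int(\mathcal K^n)$ or in $-int(\mathcal K^n)$, and*

*(ii) $\mathcal R(M_s)=M_s\,bd(\mathcal K^n)$ and $\mathcal R(M_s)\cap\mathcal K^n=\{\mathbf 0\}$.*

*Proof.* If (i) fails for $\mathbf w$, then Lemma 2.1(iii) gives distinct $\mathbf y,\mathbf z\in bd(\mathcal K^n)$ with $M_s\mathbf y=M_s\mathbf z$, contrary to (2.2).

For (ii), use (i) to choose $\mathbf w\in Ker(M_s)\cap int(\mathcal K^n)$, and let $\mathbf q=-M_s\mathbf z$ be any point of $\mathcal R(M_s)$. For large $\gamma$ we have $\mathbf z+\gamma\mathbf w\in\mathcal K^n$ and $\mathbf z-\gamma\mathbf w\notin\mathcal K^n$. So the line $\mathbf z+\mathbb R\mathbf w$ contains a point $\mathbf y\in bd(\mathcal K^n)$, and $\mathbf q=-M_s\mathbf y$. This proves the first equality. If also $\mathbf q\in\mathcal K^n$, then both $\mathbf y$ and $\mathbf 0$ solve (1.1). Hence $\mathbf y=\mathbf 0$ and $\mathbf q=\mathbf 0$. $\square$

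We can now prove the main theorem.

**Theorem 3.2** ([5, Theorem 4.3]). *Let $M$ have the GUS property, let $\mathbf q_0\notin -M\mathcal K^n\cup\mathcal K^n$, and let $(\mathbf x_0,s^*)$ be the solution pair for $\mathbf q_0$. Then*
$$D_{(\mathbf x,s)}F(\mathbf x_0,s^*,\mathbf q_0)=\begin{bmatrix}M-s^*J_n&-J_n\mathbf x_0\\ -(J_n\mathbf x_0)^\top&0\end{bmatrix}$$
*is nonsingular.*

*Proof.* Write $s=s^*$, and suppose that a nonzero pair $(\mathbf a,\varrho)$ satisfies
$$M_s\mathbf a=\varrho J_n\mathbf x_0,\qquad \mathbf x_0^\top J_n\mathbf a=0. \tag{3.1}$$
Then $\mathbf a\ne\mathbf 0$, because $\mathbf x_0\neq\mathbf 0$.

If $M_s$ is singular, then $J_n\mathbf x_0\notin\mathcal R(M_s)$ by Lemma 3.1(ii), so $\varrho=0$. Lemma 3.1(i) then gives $\mathbf a^\top J_n\mathbf a>0$, contrary to Lemma 2.1(ii). Hence $M_s$ is nonsingular. It follows that $\varrho\ne0$, and we scale so that $\varrho=1$.

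To each $\mathbf u\neq\mathbf 0$ attach the line
$$\ell_{\mathbf u}(t):=J_nM_t\mathbf u=J_nM\mathbf u-t\mathbf u .$$
We claim that
$$\ell_{\mathbf u}(t)\in bd(\mathcal K^n)\ \text{ for at most one } t\ge0. \tag{3.2}$$
Indeed, $M_{t_2}J_nM_{t_1}=MJ_nM-(t_1+t_2)M+t_1t_2J_n$ is symmetric in $t_1$ and $t_2$, so
$$M_{t_2}\ell_{\mathbf u}(t_1)=M_{t_1}\ell_{\mathbf u}(t_2).$$
If $t_1,t_2\ge0$ both give boundary points, then these points coincide by (2.2), and so $t_1=t_2$.

By (3.1), $\ell_{\mathbf a}(t)=\mathbf x_0+(s-t)\mathbf a$. If $\mathbf a$ were a multiple of $\mathbf x_0$, this point would lie in $bd(\mathcal K^n)$ for all $t$ near $s$, contrary to (3.2). So $\mathbf a^\top J_n\mathbf a<0$ by Lemma 2.1(ii), and
$$(\mathbf x_0\pm s\mathbf a)^\top J_n(\mathbf x_0\pm s\mathbf a)=s^2\,\mathbf a^\top J_n\mathbf a<0 .$$
Thus $\ell_{\mathbf a}(0)$ and $\ell_{\mathbf a}(2s)$ lie outside the closed set $\mathcal K^n$.

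Now put $\mathbf u=\mathbf a+\epsilon M_s^{-1}\mathbf e_1$. For small $\epsilon>0$ we have $\mathbf u\ne\mathbf 0$ and
$$\ell_{\mathbf u}(0)\notin\mathcal K^n,\qquad \ell_{\mathbf u}(s)=\mathbf x_0+\epsilon\mathbf e_1\in int(\mathcal K^n),\qquad \ell_{\mathbf u}(2s)\notin\mathcal K^n .$$
Hence $\ell_{\mathbf u}$ meets $bd(\mathcal K^n)$ at some $t\in(0,s)$ and again at some $t\in(s,2s)$. This contradicts (3.2). $\square$

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, Newton's method for $F(\cdot,\cdot,\mathbf q_0)=\mathbf 0$ is well defined and converges quadratically to $(\mathbf x_0,s^*)$ from every sufficiently close starting point.*

*Proof.* Newton's method has this property at any zero of a $C^2$ map where the Jacobian is nonsingular [3, Section 10.2], and $F$ is polynomial. $\square$

## 4. The bisection method and perturbation analysis

### 4.1. The eigenvalue $\tau$

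For given $\mathbf q$, the bisection method evaluates
$$\mathbf x_s:=-M_s^{-1}\mathbf q .$$
This vector is defined for all large $s$, and
$$s\,\mathbf x_s=(J_n-M/s)^{-1}\mathbf q\to J_n\mathbf q\quad\text{as } s\to\infty. \tag{4.1}$$
The next lemma identifies the one value $s\ge0$ at which it is undefined. The statement is due to Yang and Yuan [4]; we include a proof to keep the paper self-contained.

**Lemma 4.1.** *Let $M$ have the GUS property. Then $M_s$ is singular for exactly one $s\ge0$, denoted by $\tau$, and $\tau>0$. Moreover, $\mathcal R(M_\tau)=(J_n\mathbf v)^\perp$ for a unit vector $\mathbf v\in int(\mathcal K^n)$, which spans the eigenspace of $M^\top J_n$ for the eigenvalue $\tau$.*

*Proof.* If $M\mathbf w=\mathbf 0$, then $\mathbf e_1$ and $\mathbf e_1+\epsilon\mathbf w$ both solve (1.1) for $\mathbf q=-M\mathbf e_1$ and small $\epsilon$. So $M_0=M$ is nonsingular.

Suppose that $M_s$ is nonsingular for all $s\ge0$, and take $\mathbf q=\mathbf e_1$. The only solution of (1.1) is then $\mathbf 0$, while $\mathbf x_s\ne\mathbf 0$. Hence $-M^{-1}\mathbf e_1\notin\mathcal K^n$, so the continuous curve $\mathbf x_s$, $s\ge0$, starts outside $\mathcal K^n$. By (2.1) it never meets $bd(\mathcal K^n)$. Yet it lies in $\mathcal K^n$ for large $s$ by (4.1), a contradiction. So $M_\tau$ is singular for some $\tau>0$.

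By Lemma 3.1(i) there is $\mathbf w\in Ker(M_\tau)\cap int(\mathcal K^n)$. For $0<s\ne\tau$, the identity $M_s\mathbf w=(\tau-s)J_n\mathbf w$ shows that $J_n\mathbf w\in\mathcal R(M_s)\cap\mathcal K^n$. So $M_s$ is nonsingular by Lemma 3.1(ii).

By Lemma 3.1(i) again, $Ker(M_\tau)\cap\mathbf e_1^\perp=\{\mathbf 0\}$. Thus $Ker(M_\tau)$ is a line, and $\mathcal R(M_\tau)=(J_n\mathbf v)^\perp$ for a unit vector $\mathbf v$ spanning the kernel of $M_\tau^\top J_n=M^\top J_n-\tau I_n$. By Lemma 3.1(ii), the function $\mathbf y\mapsto\mathbf v^\top J_n\mathbf y$ has no zero on the convex set $\mathcal K^n\setminus\{\mathbf 0\}$. Choose the sign of $\mathbf v$ to make it positive there. Testing with $\mathbf y=[1,\mathbf d^\top]^\top$ for all unit vectors $\mathbf d$ gives $v_1>\|\mathbf v_2\|_2$. $\square$

### 4.2. Global convergence of the bisection method

The following theorem is the rule on which Algorithm 1 of [5] is built. There it is deduced from the nesting theorem of [4]. We deduce it from Theorem 3.2, using the scalar function $\mathbf x_s^\top J_n\mathbf x_s$, which is also the basis of [7]. From here on, $\mathbf x^*$ denotes the solution of (1.1).

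**Theorem 4.2.** *Let $M$ have the GUS property, with $\tau$ and $\mathbf v$ as in Lemma 4.1. Let $\mathbf q\notin -M\mathcal K^n\cup\mathcal K^n$ have the solution pair $(\mathbf x^*,s^*)$. Then*

*(i) $\operatorname{sign}(s^*-\tau)=\operatorname{sign}(\mathbf q^\top J_n\mathbf v)$, and*

*(ii) for $s\ge0$ with $s\notin\{s^*,\tau\}$, we have $\mathbf x_s\in int(\mathcal K^n)$ if $s$ lies between $s^*$ and $\tau$, and $\mathbf x_s\notin\mathcal K^n$ otherwise.*

*Proof.* Multiplying $\mathbf q=-M_\tau\mathbf x^*+(s^*-\tau)J_n\mathbf x^*$ by $(J_n\mathbf v)^\top$ gives
$$\mathbf q^\top J_n\mathbf v=(s^*-\tau)\,\mathbf v^\top\mathbf x^*.$$
Since $\mathbf v^\top\mathbf x^*>0$ by Lemma 2.1(i), this proves (i).

If $0\le s\neq\tau$ and $\mathbf x_s\in bd(\mathcal K^n)$, then $\mathbf x_s=\mathbf x^*$ by (2.2), and hence $s=s^*$. So on each connected component of $[0,\infty)\setminus\{s^*,\tau\}$, the curve $\mathbf x_s$ stays in $int(\mathcal K^n)$ or stays outside $\mathcal K^n$. It is outside on the first component because $-M^{-1}\mathbf q\notin\mathcal K^n$. It is outside on the last by (4.1), because $J_n\mathbf q\notin\mathcal K^n$.

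If $s^*\ne\tau$, the middle component remains. Let $h(s)=\mathbf x_s^\top J_n\mathbf x_s$, and let $\mathbf a$ be the derivative of $\mathbf x_s$ at $s^*$. Differentiating $M_s\mathbf x_s=-\mathbf q$ gives $M_{s^*}\mathbf a=J_n\mathbf x^*$. By Theorem 3.2, $(\mathbf a,1)$ is not a null vector of the Jacobian, so
$$h'(s^*)=2(\mathbf x^*)^\top J_n\mathbf a\ne0. \tag{4.2}$$
Since $h(s^*)=0$ and $x_1^*>0$, it follows that $\mathbf x_s\in int(\mathcal K^n)$ for $s$ close to $s^*$ on one side. That side can only be the middle component. $\square$

Global convergence follows for every $\mathbf q$ as in Theorem 4.2 with $\mathbf q^\top J_n\mathbf v\ne0$. If $\mathbf q^\top J_n\mathbf v<0$, then $s^*\in(0,\tau)$. If $\mathbf q^\top J_n\mathbf v>0$, then $s^*\in(\tau,\beta)$ for any $\beta>\tau$ with $\mathbf x_\beta\notin\mathcal K^n$, and repeated doubling of $\tau$ finds such a $\beta$. For $s$ in the interval so obtained,
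$$\mathbf x_s\in int(\mathcal K^n)\iff|s-\tau|<|s^*-\tau|.$$
Testing the midpoint $s^{(k)}$ of the current interval therefore selects a closed half containing $s^*$. Hence $|s^{(k)}-s^*|$ is at most $2^{-k}$ times the initial length, and $\mathbf x_{s^{(k)}}\to\mathbf x^*$ by continuity.

*Remark* 4.3. The sign rule [5, Lemma 4.2] is now a consequence. Given $0<s\ne\tau$ and $\mathbf 0\ne\mathbf b\in bd(\mathcal K^n)$, take $\mathbf q=-M_sJ_n\mathbf b$, whose solution pair is $(J_n\mathbf b,s)$. Then (4.2) reads $h'(s)=2\,\mathbf b^\top M_s^{-1}\mathbf b\neq0$. Since $h>0$ between $s$ and $\tau$, the number $\mathbf b^\top M_s^{-1}\mathbf b$ has the sign of $\tau-s$.

### 4.3. Sensitivity in the special case $\mathbf q\in\mathcal R(M_\tau)$

The remaining case $\mathbf q^\top J_n\mathbf v=0$ is solved in [5] by a direct method, and its sensitivity is described by the next theorem. As at the start of [5, Section 3.4], the zero vector is excluded; it has no solution pair.

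**Theorem 4.4** ([5, Theorem 3.1]). *Let $M$ have the GUS property, with $\tau$ and $\mathbf v$ as in Lemma 4.1, and let $\mathbf 0\neq\mathbf q_0\in\mathcal R(M_\tau)$. Then $\mathbf q_0$ has a solution pair of the form $(\mathbf x^*,\tau)$, and*

*(i) near $\mathbf q_0$ the solution pair $(\mathbf x(\mathbf q),s^*(\mathbf q))$ exists and is continuously differentiable in $\mathbf q$,*

*(ii) $\nabla s^*(\mathbf q_0)=J_n\mathbf v/(\mathbf v^\top\mathbf x^*)$, and*

*(iii) $D_{\mathbf q}\mathbf x(\mathbf q_0)$ has range $(J_n\mathbf x^*)^\perp$, and hence rank $n-1$.*

*Proof.* By Lemma 3.1(ii), $-\mathbf q_0=M_\tau\mathbf x^*$ for some nonzero $\mathbf x^*\in bd(\mathcal K^n)$. So $(\mathbf x^*,\tau)$ is a solution pair, and in particular $\mathbf q_0\notin -M\mathcal K^n\cup\mathcal K^n$. By Theorem 3.2 and the implicit function theorem, $F=\mathbf 0$ has a continuously differentiable branch of solutions through $(\mathbf x^*,\tau)$, parametrized by $\mathbf q$. The inequalities in (1.2) persist near $\mathbf q_0$, which proves (i).

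Put $X=D_{\mathbf q}\mathbf x(\mathbf q_0)$ and $\mathbf g=\nabla s^*(\mathbf q_0)$. Differentiating (1.2) gives
$$M_\tau X-J_n\mathbf x^*\mathbf g^\top=-I_n,\qquad (J_n\mathbf x^*)^\top X=\mathbf 0. \tag{4.3}$$
Multiplying the first equation by $(J_n\mathbf v)^\top$ proves (ii). The second shows that $\mathcal R(X)\subseteq(J_n\mathbf x^*)^\perp$. Conversely, let $\mathbf a\perp J_n\mathbf x^*$ and put $\mathbf d=-M_\tau\mathbf a$. By (4.3), the Jacobian maps both $(X\mathbf d,\mathbf g^\top\mathbf d)$ and $(\mathbf a,0)$ to $(-\mathbf d,0)$. It is nonsingular, so $X\mathbf d=\mathbf a$, which proves (iii). $\square$

## 5. Conclusions

For a matrix with the GUS property, the nonsingularity of the Newton system rests on the fact (3.2): no ray $\{J_nM\mathbf u-t\mathbf u\mid t\ge0\}$ with $\mathbf u\ne\mathbf 0$ meets the boundary of the cone twice. From it we obtained the convergence and perturbation results of [5] under their original assumptions. The operation counts in [5] come from a Hessenberg reduction and are unaffected by the change of proof.

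The argument is specific to a single cone. On a product of second-order cones there is one multiplier for each factor, and the corresponding shifted matrices need not commute. We do not know whether the secant argument has a substitute in that setting.
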